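\documentclass{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\St}{\mathrm{St}_{p,n}}
\newcommand{\ttG}{\mathtt{G}}
\newcommand{\ttA}{\mathtt{A}}
\newcommand{\ttK}{\mathtt{K}}
\newcommand{\frg}{\mathfrak{g}}
\newcommand{\fra}{\mathfrak{a}}
\newcommand{\frb}{\mathfrak{b}}
\newcommand{\frk}{\mathfrak{k}}
\newcommand{\frt}{\mathfrak{t}}
\newcommand{\so}{\mathfrak{so}}
\newcommand{\su}{\mathfrak{su}}
\newcommand{\bi}{\mathbf{i}}
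\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\skw}{skew}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\SO}{SO}
\DeclareMathOperator{\SU}{SU}
\DeclareMathOperator{\Sp}{Sp}

\begin{document}
\title[Curvature ranges]{Curvature ranges of complex and quaternionic Stiefel manifolds and of compact Lie groups with deformation metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the exact sectional curvature range of the complex and quaternionic Stiefel manifolds with at least two columns, for every metric in the Cheeger deformation family containing the embedded and canonical metrics. The same argument gives the range conjectured by Nguyen for real Stiefel manifolds. We then consider a compact simple Lie group deformed along a semisimple symmetric subgroup. We find the minimum of the sectional curvature for all such pairs and all values of the parameter, and the maximum outside two families and two exceptional pairs. All the minima are built from one family of piecewise rational functions. The proofs combine a normal form for two-planes with matrix inequalities in the Stiefel case, and with the convexity of the moment map in the group case.
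\end{abstract}
\maketitle

\section{Introduction}
In \cite{Nguyen}, Nguyen computed the curvatures of real Stiefel manifolds for the metrics of H\"uper, Markina and Silva Leite \cite{HMS}, and identified these metrics with Cheeger deformations \cite{Cheeger}. The main theorem there writes the sectional curvature as a weighted sum of squares. It leads to the exact curvature range for two columns and to a conjectural range for more columns; the complex and quaternionic cases were left for future work. For real Stiefel manifolds, Zimmermann and Stoye \cite{ZS} later proved the bounds $[0,\frac54]$ for the canonical metric and $[-\frac12,1]$ for the embedded metric, and Stoye, Mataigne, Absil and Zimmermann \cite[Theorem 6.1]{SMAZ} completed an upper bound for parameter values up to $1$. With one column, the complex and quaternionic manifolds are Berger spheres, whose pinching is given by Verdiani and Ziller \cite{VZ}.

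Our aim is to find the exact range over all three fields, and to treat the same question for deformation metrics on compact simple Lie groups. In each case the manifold is a principal bundle over a symmetric space, with rescaled fibers.

Let $\FF$ be $\R$, $\CC$ or $\HH$. The Stiefel manifold $\St(\FF)$ consists of the matrices $Y\in\FF^{n\times p}$ with $Y^*Y=I_p$. For $\alpha>0$, give a tangent vector $\omega$ at $Y$ the squared length $\|\omega\|_F^2+(\alpha-1)\|Y^*\omega\|_F^2$. For $2\le p<n$ and $\FF=\CC$ or $\HH$, Theorem~\ref{thm:stiefel} shows that the minimum of the sectional curvature is
\[
0,\qquad -\frac{(2\alpha-1)^3}{1+8\alpha-11\alpha^2},\qquad \frac{2-3\alpha}{2},\qquad 4-3\alpha
\]
on the intervals $(0,\frac12]$, $[\frac12,\frac57]$, $[\frac57,2]$, $[2,\infty)$, respectively. The maximum is
\[
\max\Big(\frac1{2\alpha},4-3\alpha,\alpha\Big)\ \text{ over }\CC,\qquad
\max\Big(\frac1{\alpha},4-3\alpha,\frac{16\alpha^2-8\alpha+4}{11\alpha+1}\Big)\ \text{ over }\HH.
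\]
The last fraction was found for $p=1$ in \cite{VZ}.

On a compact simple Lie group with a bi-invariant metric, an abelian subalgebra can be enlarged by a factor up to $\frac43$ without creating negative curvature \cite{GZ}. A non-abelian proper subalgebra cannot be enlarged at all, by a theorem of Schwachh\"ofer \cite{Schw}. For semisimple symmetric subalgebras, Theorem~\ref{thm:group} gives the exact amount of negative curvature created. Only three functions occur, for classical and exceptional groups together.

For notation, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_{op}$ are the Frobenius, nuclear and operator norms, $\langle X,Y\rangle_F=\re\Tr X^*Y$, $\sym X=\frac12(X+X^*)$ and $\skw X=\frac12(X-X^*)$. The elementary matrices of sizes $p\times p$ and $(n-p)\times p$ are $E_{ij}$ and $e_{ij}$. A subspace used as a subscript denotes orthogonal projection, and $\cK$ is the sectional curvature.

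\section{Curvature formulas for deformation metrics over symmetric spaces}\label{sec:formulas}
Let $\ttG$ be a compact connected Lie group, with a bi-invariant inner product $\langle\,,\rangle$ and norm $|\cdot|$ on its Lie algebra $\frg$. Let $\Lambda$ be the largest squared length of a root. Suppose $\frg=\fra\oplus\frk\oplus\frb$ is an orthogonal decomposition, where $\fra\oplus\frk$ and $\frb$ are the $+1$ and $-1$ eigenspaces of an involutive automorphism, and $\fra,\frk$ are the Lie algebras of commuting closed connected subgroups $\ttA,\ttK$. We assume $\dim\fra,\dim\frb\ge2$ and allow $\frk=0$. For $t>0$, the deformation metric on $\ttG/\ttK$ is $t|\omega_\fra|^2+|\omega_\frb|^2$.

By \cite[Proposition 2.4]{GZ} and O'Neill's formula (see the remark ending \cite[Section 5]{Nguyen}), the sectional curvature numerator of the vectors $X_i+Y_i\in\fra\oplus\frb$, $i=1,2$, is
\begin{equation}\label{eq:GZ}
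\begin{gathered}
\frac t4|[X_1,X_2]|^2+\frac{t(3-2t)}2\langle[X_1,X_2],[Y_1,Y_2]\rangle+\frac{4-3t}4|[Y_1,Y_2]_\fra|^2\\
+|[Y_1,Y_2]_\frk|^2+\frac{t^2}4|[X_1,Y_2]-[X_2,Y_1]|^2 .
\end{gathered}
\end{equation}
In a given two-plane, choose an orthonormal basis diagonalizing the form $|\omega_\frb|^2$. It can be written as
\[
\omega_i=t^{-1/2}a_iA_i+b_iB_i,\qquad a_i,b_i\ge0,\quad a_i^2+b_i^2=1,
\]
where $A_1,A_2\in\fra$ and $B_1,B_2\in\frb$ are orthonormal for $\langle\,,\rangle$. We call $(A_1,A_2,B_1,B_2)$ a \emph{quadruple}. Put $u=[A_1,A_2]$, $v=[B_1,B_2]_\fra$, $w=[B_1,B_2]_\frk$, and
\begin{gather*}
U=|u|^2,\quad V=|v|^2,\quad N=|w|^2,\quad W=\langle u,v\rangle,\quad H=\tfrac{4-3t}4V+N,\\
P=\langle[A_1,B_1],[A_2,B_2]\rangle,\quad R=-\langle[A_1,B_2],[A_2,B_1]\rangle,\quad T=R-P.
\end{gather*}
The Jacobi identity gives $W=P+R$. Let $\kappa$ be a constant with $|[A,B]|^2\le\kappa|A|^2|B|^2$ on $\fra\times\frb$. Since $\langle[A,B],B'\rangle=\langle A,[B,B']\rangle$, this is equivalent to $V\le\kappa$ for all quadruples. Put
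\[
\delta_1=\kappa-|[A_1,B_2]|^2,\qquad\delta_2=\kappa-|[A_2,B_1]|^2,\qquad S=R-\sqrt{\delta_1\delta_2}.
\]
With $x=a_1a_2$ and $y=b_1b_2$ we have $x+y\le1$, and \eqref{eq:GZ} becomes
\begin{equation}\label{eq:K}
\begin{gathered}
\cK=\frac U{4t}x^2+\frac{3-2t}2Wxy+Hy^2+\frac t4Z,\\
Z=|a_1b_2[A_1,B_2]-a_2b_1[A_2,B_1]|^2=(\kappa-\delta_1)a_1^2b_2^2+(\kappa-\delta_2)a_2^2b_1^2+2Rxy .
\end{gathered}
\end{equation}
We call a quadruple \emph{balanced} if $[A_1,B_2]=[A_2,B_1]$. Its planes with $a_1=a_2$ have $Z=0$ and realize all $x,y\ge0$ with $x+y=1$.

The first inequality below is classical.
\begin{lemma}\label{lem:casimir}
For orthonormal $X,Y\in\frg$ we have $|[X,Y]|^2\le\Lambda$. For every quadruple, $T^2\le(\Lambda-U)(\Lambda-V-N)$ and $|W|\le\Lambda/2$.
\end{lemma}
\begin{proof}
Let $\Omega=-\sum_k\ad_{X_k}\otimes\ad_{X_k}$ on $\frg\otimes\frg$, for an orthonormal basis $(X_k)$. Then
\[
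\langle\Omega(X\otimes Y),X'\otimes Y'\rangle=-\langle[X,X'],[Y,Y']\rangle .
\]
Take two irreducible summands of $\frg_\CC$, with highest weights $\theta,\theta'$. On a component of their tensor product with highest weight $\gamma$, the operator $\Omega$ is the scalar $\frac12(c(\gamma)-c(\theta)-c(\theta'))$, where $c$ is the Casimir eigenvalue. As $c(\gamma)\le c(\theta+\theta')$, this is at most $\langle\theta,\theta'\rangle\le\Lambda$. Thus $\Lambda-\Omega$ is positive semidefinite.

Write $X\cdot Y=X\otimes Y+Y\otimes X$. Evaluating this form on $X\cdot Y$ gives the first inequality. Its Gram matrix on $A_1\cdot A_2$ and $B_1\cdot B_2$ has diagonal entries $2(\Lambda-U)$, $2(\Lambda-V-N)$ and off-diagonal entry $-2T$, which gives the second. Evaluating on $A_1\cdot B_2+A_2\cdot B_1$ gives
\[
2\Lambda\ge|[A_1,B_2]|^2+|[A_2,B_1]|^2+2(W+P)\ge2R+2(W+P)=4W.
\]
Replacing $A_1$ by $-A_1$ changes the sign of $W$.
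\end{proof}

The next criterion has the same shape as the positivity condition for spheres in \cite[Theorem B]{VZ}.
\begin{lemma}\label{lem:upper}
All planes of a quadruple have $\cK\le M$ if $M\ge\max(\frac U{4t},H,\frac{\kappa t}4)$ and
\begin{equation}\label{eq:crit}
L:=\frac{3-2t}4W+\frac t4S\ \le\ M-\frac{\kappa t}4+\sqrt{\Big(M-\frac U{4t}\Big)(M-H)} .
\end{equation}
\end{lemma}
\begin{proof}
Let $m=a_1^2b_2^2+a_2^2b_1^2$. Then $x^2+y^2+m=1$, $m\ge2xy$ and $Z\le\kappa m+2Sxy$. By the inequality of arithmetic and geometric means,
\[
M-\cK\ge\Big(M-\frac U{4t}\Big)x^2+(M-H)y^2+2\Big(M-\frac{\kappa t}4-L\Big)xy\ge0.\qedhere
\]
\end{proof}
To check \eqref{eq:crit} we will use, for non-negative numbers, the Cauchy--Schwarz inequality
\begin{equation}\label{eq:CS}
\sqrt{(r+r')(s+s')}\ge\sqrt{rs}+\sqrt{r's'} .
\end{equation}

For the lower bounds, put $\tau=t(3-2t)$, $\sigma=t(4-3t)$ and, for real $j>0$,
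\begin{equation}\label{eq:ell}
\Delta_j=\frac1j+\tau+\frac{j\sigma}4,\qquad
\ell_j(t)=\begin{cases}0,&t\le1,\\ -(t-1)^3/\Delta_j,&1\le t\le\frac{4j+6}{3j+4},\\ j(4-3t)/4,&t\ge\frac{4j+6}{3j+4}.\end{cases}
\end{equation}
These functions come from the quadratic form
\begin{equation}\label{eq:F}
F(r,s)=\frac{r^2}{4t}-\frac{3-2t}2rs+\frac{4-3t}4s^2=\frac{(r-\tau s)^2}{4t}-(t-1)^3s^2 .
\end{equation}
For $t\ge1$, minimizing a quadratic polynomial on an interval gives
\begin{equation}\label{eq:ellmin}
\ell_j(t)=\min\{F(2x/\sqrt j,\sqrt j\,y):x,y\ge0,\ x+y=1\}\le0 .
\end{equation}
The minimum is interior for $t<\frac{4j+6}{3j+4}$, and is at $y=1$ otherwise.

\begin{lemma}\label{lem:lower}
\begin{enumerate}
\item If $t\le1$, then $\cK\ge0$.
\item If $1\le t\le\frac32$, $|W|\le2$, $V\le j$ and $j^2\sigma\le4$, then $\cK\ge\ell_j(t)$. The last condition always holds for $j\le2$.
\item If $t\ge\frac32$, then $\cK\ge-\max(0,-H,J)$, where
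\[
J=\frac{2t-3}4W-\frac t2\max(R,0)\le\frac{2t-3}4\kappa .
\]
In particular, $\cK\ge\ell_\kappa(t)$.
\item For $t\ge1$, a balanced quadruple with $(U,V,N,W)=(4/j,j,0,-2)$ has a plane with $\cK=\ell_j(t)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Item 1 is Cheeger's observation: the first three terms of $\cK$ in \eqref{eq:K} add up to $\frac1{4t}|xu+\tau yv|^2+(1-t)^3Vy^2+Ny^2$.

For item 2 we may assume $V>0$. From $U\ge W^2/V$ and \eqref{eq:ellmin},
\[
\cK\ge F(x|W|/\sqrt V,y\sqrt V)\ge\ell_V(t)\,(x|W|/2+y)^2\ge\ell_V(t).
\]
By \eqref{eq:ell}, $\ell_V(t)$ is continuous in $V$, and non-increasing as long as $V^2\sigma\le4$. Also $\sigma\le1$ for $t\ge1$.

For item 3, $Z\ge4\max(R,0)xy$ gives $\cK\ge Hy^2-2Jxy$, and $y^2+2xy\le1$. From $W=P+R$ we get $J\le\frac{2t-3}4P\le\frac{2t-3}4\kappa$. Both $J$ and $-H$ are therefore at most $\kappa(3t-4)/4$. Item 4 follows from \eqref{eq:K} and \eqref{eq:ellmin}.
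\end{proof}

\section{Sectional curvature range of the Stiefel manifolds}
Let $\frg$ be the algebra of skew-Hermitian $n\times n$ matrices over $\FF$, with inner product $\frac12\langle\,,\rangle_F$. Write its elements as $\left[\begin{smallmatrix}A&-B^*\\B&C\end{smallmatrix}\right]$ with $A$ of size $p\times p$, and let $\fra,\frb,\frk$ correspond to the blocks $A,B,C$. Then $\ttG/\ttK=\St(\FF)$, and the deformation metric is the metric of the introduction with $t=2\alpha$. In terms of blocks,
\[
[A,B]=-BA,\qquad v=B_2^*B_1-B_1^*B_2,\qquad w=B_2B_1^*-B_1B_2^*,
\]
and a quadruple has $\|A_i\|_F^2=2$, $\|B_i\|_F^2=1$. We have $\Lambda=2,4,8$ for $\FF=\R$ ($n\ge4$), $\CC$, $\HH$. We take $\kappa=2$ over $\CC$ and $\HH$. Over $\R$ we take $\kappa=1$, since the nonzero singular values of $A$ come in pairs. Exchanging the roles of $\fra$ and $\frk$ shows $N\le\kappa$.

\begin{theorem}\label{thm:stiefel}
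For every $\alpha>0$, the sectional curvature range of $\St(\FF)$ is the closed interval with the ends in Table~\ref{tab:range}.
\end{theorem}

\begin{table}[ht]
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|c|}
\hline
$\FF$&condition&minimum&maximum\\
\hline
$\CC$&$2\le p<n$&$\min(\ell_1(2\alpha),4-3\alpha)$&$\max(\frac1{2\alpha},4-3\alpha,\alpha)$\\
$\HH$&$2\le p<n$&$\min(\ell_1(2\alpha),4-3\alpha)$&$\max(\frac1\alpha,4-3\alpha,\frac{16\alpha^2-8\alpha+4}{11\alpha+1})$\\
$\R$&$3\le p\le n-2$&$\frac12\ell_2(2\alpha)$&$\max(\frac\mu{8\alpha},\frac{4-3\alpha}2,1,\frac\alpha2)$\\
$\R$&$3\le p=n-1$&$\frac12\ell_2(2\alpha)$&$\max(\frac\mu{8\alpha},\frac1{1+2\alpha},\frac\alpha2)$\\
\hline
\end{tabular}
\caption{The curvature range, with $\ell_j$ from \eqref{eq:ell}. Here $\mu=1$ for $p=3$ and $\mu=2$ for $p\ge4$.}\label{tab:range}
\end{table}

\begin{table}[ht]
\renewcommand{\arraystretch}{1.3}
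\begin{tabular}{cccccc}
\hline
&$A_1$&$A_2$&$B_1$&$B_2$&$(U,V,N,W)$\\
\hline
(a)&$\bi(E_{11}-E_{22})$&$-\bi(E_{12}+E_{21})$&$e_{11}$&$e_{12}$&$(4,1,0,-2)$\\
(b)&$\sqrt2\,\bi E_{11}$&$\sqrt2\,\mathbf jE_{11}$&$e_{11}$&$\mathbf ke_{11}$&$(8,2,2,-4)$\\
(c)&$E_{12}-E_{21}$&$E_{23}-E_{32}$&$e_{11}$&$e_{13}$&$(1,1,0,-1)$\\
\hline
\end{tabular}
\caption{Balanced quadruples. The planes from (b) occur in \cite{VZ}, and those from (c) in \cite{Nguyen}.}\label{tab:quad}
\end{table}

\begin{proof}
The range is a closed interval, so we only need to identify its ends. Let $M$ denote the proposed maximum.

\emph{The ends are attained.} Over $\CC$ and $\HH$, the planes spanned by the pairs $(\bi E_{11},e_{12})$, $(\bi E_{11},e_{11})$ and $(e_{11},\bi e_{11})$ have curvatures $0$, $\alpha$ and $4-3\alpha$. Quadruple (a) of Table~\ref{tab:quad} gives $\frac1{2\alpha}$ at $x=1$, and gives $\ell_1(t)$ for $t\ge1$. Quadruple (b) gives $x^2/\alpha+2(4\alpha-3)xy+(4-3\alpha)y^2$ with $x+y=1$. This is $1/\alpha$ at $x=1$, and $\frac{16\alpha^2-8\alpha+4}{11\alpha+1}$ at $x=\frac{7\alpha}{11\alpha+1}$. Over $\R$, all the stated values are attained by the planes in \cite[Section 4]{Nguyen}; in particular, (c) gives $\frac12\ell_2(t)$ for $t\ge1$.

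\smallskip
\emph{The upper bound over $\CC$ and $\HH$.} Put $\xi=1-U/8$ and $\eta=1-N+V/2$. By item 1 of Lemma~\ref{lem:matrix}, $\xi,\eta\ge0$ and $T\le2\sqrt{\xi\eta}$. Since $S\le R=\frac12(W+T)$,
\begin{equation}\label{eq:L}
L\le\frac34(1-\alpha)W+\frac\alpha2\sqrt{\xi\eta},\qquad H=1-\eta+\frac32(1-\alpha)V .
\end{equation}
We verify the hypotheses of Lemma~\ref{lem:upper}, where $\kappa t/4=\alpha$. In all cases $M\ge\alpha$, and $M\ge U/(8\alpha)$ because $U\le\Lambda$.

Let $\alpha\le1$. From $M\ge4-3\alpha$ and $V\le2$ we get $M-\alpha\ge4(1-\alpha)$ and $M-H\ge\eta$. As $|W|\le4$, we have $L\le3(1-\alpha)+\frac\alpha2\sqrt{\xi\eta}$. If $\alpha\le\frac13$, this is at most $4(1-\alpha)$, since $\xi\eta\le2$. If $\alpha\ge\frac13$, then $M\ge1/\alpha$, so $M-U/(8\alpha)\ge\xi$. In both cases \eqref{eq:crit} holds.

Let $\alpha\ge1$. Then $M=\alpha+(\alpha-1)\varepsilon$, where $\varepsilon=0$ over $\CC$ and $\varepsilon=\frac{5\alpha-4}{11\alpha+1}$ over $\HH$. With $g=1+1/\alpha$,
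\begin{equation}\label{eq:split}
M-\frac U{8\alpha}=\alpha\xi+(\alpha-1)\Big(\varepsilon+\frac{gU}8\Big),\qquad M-H=\alpha\eta+(\alpha-1)(\varepsilon+V+N).
\end{equation}
Over $\CC$, if $W\ge0$ then \eqref{eq:crit} follows at once from \eqref{eq:L} and \eqref{eq:split}. If $W<0$, item 2 of Lemma~\ref{lem:matrix} and $|W|\le2$ give $L\le\frac{3-2\alpha}4W\le\alpha-1$. Both $M-U/(8\alpha)$ and $M-H$ are at least $\alpha-1$, so \eqref{eq:crit} holds again.

Over $\HH$, the inequalities $N\ge2V-2$ (Lemma~\ref{lem:matrix}) and $V\le2$ give
\[
V+N+\tfrac34\eta=\tfrac34+\tfrac{11}8V+\tfrac14N\ge\tfrac14+\tfrac{15}8V\ge2V.
\]
Thus $M-H\ge\frac14\alpha\eta+(\alpha-1)(\varepsilon+2V)$. By \eqref{eq:CS} and \eqref{eq:L}, it suffices to prove
\[
\tfrac34|W|\le\varepsilon+\sqrt{(\varepsilon+gU/8)(\varepsilon+2V)} .
\]
Since $U/8\le1$ and $V/2\le1$, the right-hand side is at least $\frac14\sqrt{UV}$ times $\varepsilon+\sqrt{(\varepsilon+g)(\varepsilon+4)}$. The last quantity equals $3$ for our $\varepsilon$, and $|W|\le\sqrt{UV}$.

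\smallskip
\emph{The lower bound over $\CC$ and $\HH$.} The case $t\le1$ is item 1 of Lemma~\ref{lem:lower}. Let $1\le t\le\frac32$, and let $u_1\ge u_2\ge\cdots$ and $v_1\ge v_2\ge\cdots$ be the singular values of $u$ and $v$. From $\|XY\|_*\le\|X\|_F\|Y\|_F$ and von Neumann's trace inequality,
\[
\sum u_k\le4,\qquad\sum v_k\le2,\qquad|W|\le\tfrac12\sum u_kv_k .
\]
If $v_1\le1$, then $V\le1$ and $|W|\le2$, so $\cK\ge\ell_1$ by item 2 of Lemma~\ref{lem:lower}.

Suppose $v_1=1+c$ with $c>0$. Then $N\ge2c^2$ by item 3 of Lemma~\ref{lem:matrix}. Put $u_\pm=\frac12\big(u_1\pm(\sum_{k\ge2}u_k^2)^{1/2}\big)$, and define $v_\pm$ in the same way. We have
\[
U=u_+^2+u_-^2,\qquad V=v_+^2+v_-^2,\qquad|W|\le u_+v_++u_-v_- .
\]
Moreover $u_+\le2$, $v_+=1-d$ with $0\le d\le\frac12$, and $v_-=c+d$. By \eqref{eq:F} and \eqref{eq:ellmin},
\begin{align*}
\cK&\ge F(xu_+,yv_+)+F(xu_-,yv_-)+Ny^2\\
&\ge\ell_1\cdot(1-dy)^2-(t-1)^3(c+d)^2y^2+2c^2y^2\\
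&\ge\ell_1+\big(3|\ell_1|d^2+2c^2-(t-1)^3(c+d)^2\big)y^2,
\end{align*}
where the last step uses $dy\le\frac12$. As $0\le\tau\le1$, we have $-(t-1)^3=F(\tau,1)\ge(1+\tau/2)^2\ell_1\ge\frac94\ell_1$. Together with $(c+d)^2\le4c^2+\frac43d^2$ and $(t-1)^3\le\frac18$, this shows that the coefficient of $y^2$ is non-negative. Hence $\cK\ge\ell_1$.

Let $t\ge\frac32$. The proposed minimum is $-m$, with $m=\max(\frac34t-1,\frac32t-4)$. We use item 3 of Lemma~\ref{lem:lower}. From $0\le V\le2$ and $N\ge\max(0,2V-2)$ we get $-H\le m$. If $t\ge5$, then $J\le t-\frac32\le m$. If $t\le5$, then $\frac t2\ge\frac{2t-3}3$, and item 4 of Lemma~\ref{lem:matrix} gives
\[
J\le\frac{2t-3}4\Big(W-\frac43R\Big)=\frac{2t-3}{12}(W-2T)\le\frac25(2t-3).
\]
This is at most $\frac34t-1$ for $t\le4$, and at most $\frac32t-4$ for $t\ge4$.

\smallskip
\emph{The real case.} Halving the inner product doubles $\cK$, and gives $\Lambda=4$ and $\kappa=2$. So Lemmas~\ref{lem:casimir} and \ref{lem:lower} give $2\cK\ge\ell_2(t)$.

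For the upper bound we return to $\Lambda=2$, $\kappa=1$. Lemma~\ref{lem:casimir}, applied to $\so(p)$ and to $\so(n)$, gives $U\le\mu$ and $|W|\le1$. Item 2 of Lemma~\ref{lem:matrix} gives $L\le\frac{3-2\alpha}4W$. Note that $M\ge N$, because $N=0$ when $p=n-1$.

If $\alpha\ge\frac32$, then $L\le\frac{2\alpha-3}4\sqrt{2V}$, while $M-\frac U{8\alpha}\ge\frac{2\alpha-3}4$ and $M-H\ge\frac{2\alpha-3}2V$. So \eqref{eq:crit} holds. If $\alpha\le\frac32$, then $L+\frac\alpha2\le\frac34$. This settles $p\le n-2$, where $M\ge\max(1,H)$.

There remains $p=n-1$ with $\alpha\le\frac32$. Here $V=1$ and $H=1-\frac32\alpha$, and we need
\[
L+\frac\alpha2\le\Psi(M,U):=M+\sqrt{\Big(M-\frac U{8\alpha}\Big)(M-H)} .
\]
The function $\Psi$ increases with $M$ and decreases with $U$. For $\alpha\le\frac16$ we have $M\ge\frac1{8\alpha}\ge\max(\frac34,H)$, and we are done. For $\alpha\ge\frac16$, the number $M_0=\frac1{1+2\alpha}$ satisfies $M_0-H=4\alpha^2(M_0-\frac1{8\alpha})\ge0$. Hence $M\ge H$ and $\Psi(M_0,1)=\frac34$, which settles $U\le1$.

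Finally, let $U=2-s^2$ with $0\le s<1$, so that $\mu=2$. By Lemmas~\ref{lem:casimir} and \ref{lem:matrix}, $S\le\min(W,s)$. For $0\le\gamma\le\min(\frac\alpha2,\frac{3-2\alpha}4)$, bound $\frac\alpha2S$ by $(\frac\alpha2-\gamma)W+\gamma s$ to get
\[
L+\tfrac\alpha2\le\tfrac34-\gamma(1-s).
\]
If $\alpha\le\frac12$, take $\gamma=\frac\alpha2$. As $\frac1{4\alpha}-H\ge\frac\alpha2$, we have $\Psi(\frac1{4\alpha},U)\ge\frac1{4\alpha}+\frac s4\ge\frac34-\frac\alpha2+\frac\alpha2s$. If $\frac12\le\alpha\le1$, take $\gamma=\frac14$. Since $M_0\ge\frac1{4\alpha}$, the function $s\mapsto\Psi(M_0,2-s^2)$ is convex, and its tangent line at $s=1$ is $\frac34-\frac14(1-s)$. If $1\le\alpha\le\frac32$, then $L\le\frac14$, $M-\frac U{8\alpha}\ge\frac14$ and $M-H\ge1$. In each case \eqref{eq:crit} holds.
\end{proof}

We read off the following from Table~\ref{tab:range}.
\begin{corollary}
For $2\le p<n$ and $\FF=\CC$ or $\HH$, the manifold $\St(\FF)$ has non-negative sectional curvature if and only if $\alpha\le\frac12$. Its curvature range is $[0,\frac52]$ for the canonical metric ($\alpha=\frac12$), and $[-\frac12,1]$ for the embedded metric ($\alpha=1$).
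\end{corollary}

\section{Deformation metrics on compact simple Lie groups}
Now let $\ttG$ be simple and $\frk=0$, so we have a left-invariant metric on $\ttG$. We normalize the bi-invariant metric by $\Lambda=4$. By Cartan's classification \cite[Chapter X]{Helgason}, the symmetric spaces $\ttG/\ttA$ with $\fra$ semisimple, that is, the non-Hermitian ones, can be divided up to coverings into three types.
\begin{enumerate}
\item[I.] $\SO(n)/\SO(n-1)$ with $n\ge5$, $\SU(2n)/\Sp(n)$, $\Sp(p+q)/\Sp(p)\Sp(q)$, $E_6/F_4$ and $F_4/\mathrm{Spin}(9)$.
\item[II.] $\SU(3)/\SO(3)$ and $G_2/\SO(4)$.
\item[III.] $\SU(n)/\SO(n)$ with $n\ge4$, $\SO(p+q)/\SO(p)\SO(q)$ with $p,q\ge3$, and the spaces EI, EII, EV, EVI, EVIII, EIX, FI.
\end{enumerate}
We use the following facts from the tables of restricted roots in \cite[Chapter X]{Helgason}. In type I, the highest restricted root $\delta$ has multiplicity $m_\delta\ge3$. In types II and III, the long restricted roots have multiplicity one, and contain a subsystem of type $A_2$ and $A_3$, respectively. We also use Helgason's theorem \cite[Chapter VII, Section 11]{Helgason}: the maximal sectional curvature of $\ttG/\ttA$, which is the maximum of $V$, equals $|\delta|^2$, and there is a totally geodesic submanifold of dimension $1+m_\delta$ with this constant curvature.

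\begin{proposition}\label{prop:sub}
In types I and III there is a balanced quadruple with $(U,V,W)=(2,2,-2)$. In types II and III there is one with $(U,V,W)=(1,4,-2)$. In type I, every quadruple has $V\le2$.
\end{proposition}
\begin{proof}
Let $\iota$ be the involution. Choose a $\iota$-stable Cartan subalgebra containing a maximal abelian subspace of $\frb$, with compatible orderings. The highest root $\theta$ restricts to $\delta=\frac12(\theta-\iota\theta)$. If $\langle\theta,\iota\theta\rangle>0$, then $2\delta$ is a root, hence a restricted root, which is impossible. So $|\delta|^2\ge2$.

In type I, Helgason's theorem gives a three-dimensional Lie triple system of constant curvature $|\delta|^2$, which generates a subpair $(\so(4),\so(3))$. There, quadruple (c) of Table~\ref{tab:quad}, suitably normalized, has $U=V=-W=|\delta|^2$. Lemma~\ref{lem:casimir} now forces $|\delta|^2=2$.

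In types II and III, $m_\delta=1$ gives $\delta=\theta$, so the long restricted roots are long roots of $\frg$. A subsystem of type $A_{k-1}$ among them generates a subpair $(\su(k),\so(k))$ with $\Lambda=4$. For $k=3$ take
\[
A_1=E_{13}-E_{31},\quad A_2=E_{32}-E_{23},\quad B_1=\bi(E_{11}-E_{22}),\quad B_2=\bi(E_{12}+E_{21}).
\]
Then $[A_1,B_2]=[A_2,B_1]=-\bi(E_{23}+E_{32})$ and $(U,V,W)=(1,4,-2)$. For $k=4$ the subpair is $(\so(6),\so(3)\oplus\so(3))$. It contains $(\so(4),\so(3))$, and (c) gives the values $(2,2,-2)$.
\end{proof}

The two quadruples compete for the minimum, and the next inequality excludes better ones in between. Its proof uses the principle that a moment polytope is controlled near a vertex by the weights of a slice; see Sjamaar \cite{Sjamaar}. We derive the version we need from Kirwan's theorem \cite{Kirwan}: for a Hamiltonian action of a compact connected group on a compact connected symplectic manifold, the image of the moment map meets a closed Weyl chamber in a convex set.

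\begin{proposition}\label{prop:cone}
Let $j=1$ in type II and $j=2$ in type III. Every quadruple with $V\ge j$ satisfies
\begin{equation}\label{eq:cone}
(4-j)(V-j)\le4V-4j|W|+j^2U .
\end{equation}
\end{proposition}
\begin{proof}
The $\fra$-module $\frb_\CC$ is irreducible. Fix a Cartan subalgebra $\frt\subset\fra$ and a Weyl chamber. Let $\lambda\in\frt$ be the highest weight, with unit weight vector $f_0$. The moment map of the projective space of $\frb_\CC$ is given on unit vectors by $\langle\Phi(f),X\rangle=-\bi\langle[X,f],f\rangle$ for $X\in\fra$, using the Hermitian product. For orthonormal $B_1,B_2$ we have $\Phi((B_1-\bi B_2)/\sqrt2)=[B_1,B_2]$. The vector $f_0$ is isotropic, so it has this form, and $\Phi(f_0)=\lambda$. Lemma~\ref{lem:casimir} thus gives $|\lambda|\le2$, and $|\langle u,\lambda\rangle|\le2$ for every quadruple. The projection of $\Phi(f)$ to $\frt$ is a convex combination of the weights occurring in $f$. Hence $V\le|\lambda|^2$, and $|\lambda|=2$ by Proposition~\ref{prop:sub}.

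Let $\cN$ be the orthogonal complement of $[\fra_\CC,f_0]=[\fra,f_0]+\R f_0$ in $\frb_\CC$. It is invariant under the stabilizer $\ttA_\lambda$ of $\lambda$. The elements $f_0,\bar f_0,\lambda$ span a copy of $\mathfrak{sl}_2$, so the eigenspaces of $-\bi\ad_\lambda$ with positive eigenvalue lie in the image of $\ad_{f_0}$. Therefore each weight $\beta$ of $\cN$ has $g:=-\langle\beta,\lambda\rangle\ge0$. We claim that
\begin{equation}\label{eq:angle}
\sqrt{4-j}\,|\beta-\lambda|\le4-\langle\beta,\lambda\rangle .
\end{equation}
Indeed, $|\beta-\lambda|^2=|\beta|^2+2g+4\le2(4+g)$. This suffices if $j=2$ or $g\ge2$. In type II the only other possibility is $g=0$. Then $\beta$ is zero or a short root of $G_2$, so $|\beta|^2\le\frac43$, and \eqref{eq:angle} holds again.

Conjugate the given quadruple so that $v$ is dominant. We show that $v$ also satisfies \eqref{eq:angle}; we may assume $v\neq\lambda$. By Kirwan's theorem, $v_\epsilon=\lambda+\epsilon(v-\lambda)$ equals $\Phi(f_\epsilon)$ for a unit vector $f_\epsilon$, when $0<\epsilon\le1$. As $\epsilon\to0$ we have $\langle v_\epsilon,\lambda\rangle\to4$, which forces $|\langle f_\epsilon,f_0\rangle|\to1$. Let $f$ be a point closest to $f_0$ in the orbit of $f_\epsilon$ under $\ttA$ and the unit scalars. The first-order condition gives $f=\sqrt{1-s}\,f_0+\sqrt s\,f'$, with a unit vector $f'\in\cN$ and $s\to0$. The mixed terms of $\Phi$ vanish, so
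\[
\Phi(f)=\lambda+s(\Phi(f')-\lambda).
\]
Let $\cO$ be the adjoint orbit of $\lambda$ in $\fra$. Its normal space at $\lambda$ is the centralizer of $\lambda$; let $\gamma$ be the projection of $\Phi(f')$ to this space. Acting by $\ttA_\lambda$, we may assume $\gamma\in\frt$. Then $\gamma$ is a convex combination of weights of $\cN$, so it satisfies \eqref{eq:angle} and $\langle\gamma,\lambda\rangle\le0$. Consequently
\[
\frac{\dist(\Phi(f),\cO)}{4-|\Phi(f)|^2}=\frac{s|\gamma-\lambda|+O(s^2)}{2s(4-\langle\gamma,\lambda\rangle)+O(s^2)}\le\frac1{2\sqrt{4-j}}+O(s).
\]
The left-hand side is unchanged if we replace $\Phi(f)$ by its conjugate $v_\epsilon$. Since $v_\epsilon$ is dominant, $\dist(v_\epsilon,\cO)=\epsilon|v-\lambda|$. Letting $\epsilon\to0$ proves \eqref{eq:angle} for $v$.

Put $h=\langle v,\lambda\rangle$. Squaring \eqref{eq:angle} and rearranging gives $(4-j)(V-j)\le(h-j)^2$. As $v$ is a dominant convex combination of weights, $h\ge V\ge j$. Finally,
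\[
0\le2(h-j)\le\langle2v\pm ju,\lambda\rangle\le2|2v\pm ju| ,
\]
and \eqref{eq:cone} follows.
\end{proof}

Let $\mu$ be the maximum of $U$, which is the largest squared length of a root of $\fra$.
\begin{theorem}\label{thm:group}
Let $\ttG$ be a compact simple Lie group with $\Lambda=4$, and let $\ttA$ be a semisimple symmetric subgroup. For every $t>0$, the minimum of the sectional curvature of the deformation metric on $\ttG$ is
\[
\ell_2(t)\ \text{ in type I},\qquad\ell_4(t)\ \text{ in type II},\qquad\min(\ell_2(t),\ell_4(t))\ \text{ in type III}.
\]
The maximum is at most $\max(\frac\mu{4t},4-3t,t)$, with equality in types II and III.
\end{theorem}
In type III the minimum passes from $\ell_2$ to $\ell_4$ at $\sigma=\frac12$, that is, at $t=\frac{4+\sqrt{10}}6$.
\begin{proof}
\emph{The maximum.} Let $M=\max(\frac\mu{4t},4-3t,t)$ and $\kappa=4$, and in this proof put $\xi=1-U/4$, $\eta=1-V/4$. Then $H=(4-3t)(1-\eta)\le M$. At $t=1$, Lemma~\ref{lem:casimir} gives $\cK=\frac14|[\omega_1,\omega_2]|^2\le1$. By \eqref{eq:K}, this means
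\[
2(W+R)xy\le4\xi x^2+4\eta y^2+\delta_1a_1^2b_2^2+\delta_2a_2^2b_1^2 .
\]
Divide by $xy$. The ratios $x/y$ and $a_1b_2/(a_2b_1)$ take arbitrary positive values independently, and minimizing over them gives $W+S\le4\sqrt{\xi\eta}$. This inequality does not involve $t$, so for all $t$,
\begin{equation}\label{eq:Lgroup}
L\le\tfrac34(1-t)W+t\sqrt{\xi\eta}.
\end{equation}
We check \eqref{eq:crit}. If $t\le\frac13$, then $W\le2$ and $S\le4$ give $L\le\frac32\le M-t$. If $\frac13\le t\le1$, then $M=4-3t\ge1/t$. So $M-t=4(1-t)$, $M-\frac U{4t}\ge\xi$ and $M-H\ge\eta$, and \eqref{eq:Lgroup} suffices. If $t\ge1$, then $M=t$ and
\[
M-\frac U{4t}\ge t\xi+(t-1)\frac U4,\qquad M-H=t\eta+(t-1)V .
\]
By \eqref{eq:CS}, the right-hand side of \eqref{eq:crit} is at least $t\sqrt{\xi\eta}+\frac{t-1}2|W|$. For $W\ge0$ we conclude by \eqref{eq:Lgroup}. For $W<0$, Lemma~\ref{lem:casimir} gives $S\le\frac12(W+T)\le2\sqrt{\xi\eta}$. Then $L\le\frac{2t-3}4|W|+\frac t2\sqrt{\xi\eta}$, which also suffices.

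The value $\frac\mu{4t}$ is attained in $\fra$. In types II and III, take $B_1,B_2$ with $V=4$. They span a plane with $\cK=4-3t$. Since $\langle[v/2,B_1],B_2\rangle=2$, the vectors $v$ and $B_1$ span a plane with $\cK=t$.

\smallskip
\emph{The minimum.} For $t\le1$ we have $\cK\ge0$. There is a commuting orthonormal pair in $\fra$, except for $\SU(3)/\SO(3)$, where there is one in $\frb$. So the minimum is $0$. For $t>1$, the stated values are attained by Proposition~\ref{prop:sub} and item 4 of Lemma~\ref{lem:lower}. That lemma gives $\cK\ge\ell_2$ in type I, where we can take $\kappa=2$. It also gives $\cK\ge\ell_4$ in all types when $\sigma\le\frac14$.

There remain types II and III with $\frac14<\sigma<1$. Then $t<1.27$, so $\tau>\frac12$, and $\ell_k=-(t-1)^3/\Delta_k$ for all $k>0$. Also $\tau\ge\sigma$ and $\Delta_1\ge\Delta_4$. Let $j$ be as in Proposition~\ref{prop:cone}. If $V\le j$, item 2 of Lemma~\ref{lem:lower} finishes the proof. Otherwise put $z=|W|/2$, so that
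\[
\cK\ge Q:=\frac U{4t}x^2-(3-2t)zxy+\frac{4-3t}4Vy^2 .
\]
The point $(U,V,z)$ lies in the closed convex set defined by $4z^2\le UV$ and the linear conditions $j\le V\le4$, $0\le z\le1$ and \eqref{eq:cone}. For fixed $x,y$, the function $Q$ is linear on this set and non-decreasing in $U$, so it attains its minimum at an extreme point. An extreme point with $4z^2<UV$ would be a vertex of the polyhedron defined by the linear conditions. But the vertices with $z=0$ have $U<0$, and the other two, $(4/j,j,1)$ and $(1,4,1)$, have $4z^2=UV$. So it suffices to bound $Q$ when $4z^2=UV$.

If $z=0$, then $Q\ge0$. If $z>0$, minimizing over $x,y\ge0$ with $x+y\le1$ gives $Q\ge-(t-1)^3/\Delta$, where
\begin{equation}\label{eq:Delta}
\Delta=\frac1V+\frac\tau z+\frac{\sigma V}{4z^2}\ge\Delta_V+\Big(\tau+\frac{\sigma V}2\Big)(1-z).
\end{equation}
Define $\rho\in[0,\frac12]$ by $V-j=(4-j)V\rho^2$. With $U=4z^2/V$, condition \eqref{eq:cone} reads $V-jz\ge\frac12(4-j)V\rho$. Since $(4-j)V(\frac14-\rho^2)=\frac j4(4-V)$, we obtain
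\[
1-z\ge\frac{(4-j)V\rho(\frac12-\rho)}j=\frac{(4-V)\rho}{4(\frac12+\rho)}\ge\frac{4-V}4\rho .
\]
For $j=1$ we have $1/V=1-3\rho^2\ge\sigma(1-3\rho^2)$ and $\tau+\sigma V/2\ge\frac32\sigma$. So \eqref{eq:Delta} gives
\[
\Delta-\Delta_4\ge\frac{4-V}4\Big(\frac1V-\sigma+\frac32\sigma\rho\Big)\ge\frac{4-V}4\,3\sigma\rho\Big(\frac12-\rho\Big)\ge0 .
\]
For $j=2$ we have the identity
\[
\Delta_V=\frac{4-V}2\Delta_2+\frac{V-2}2\Delta_4-\frac{4-V}4\rho^2 .
\]
As $\tau\ge\rho$, \eqref{eq:Delta} gives $\Delta\ge\min(\Delta_2,\Delta_4)$. This completes the proof.
\end{proof}

\begin{remark}
Let $\ttA$ be any closed subgroup of a compact group with $\Lambda=4$, and put $\frb=\fra^\perp$. In the formula of \cite{GZ}, the second line of \eqref{eq:GZ} is then replaced by another non-negative term, and the bounds $V\le4$, $|W|\le2$ do not use the involution. So $\cK\ge\min_{0<j\le4}\ell_j(t)$. For $t\le\frac32$ this follows as in Lemma~\ref{lem:lower}, and for $t\ge\frac32$ from $\cK\ge-(3t-4)y^2-(2t-3)xy$. By O'Neill's formula the bound passes to all the deformed normal homogeneous spaces of \cite[Section 5]{Nguyen} with $\ttG$ compact. For $t\ge\frac{4+\sqrt{13}}6$ it equals $\ell_4(t)$, so by Theorem~\ref{thm:group} it is the best bound valid for the whole class.
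\end{remark}

\section{Discussion}
The extremal planes found here lie in small subpairs, which is why the ranges are eventually independent of the dimension. Several cases are not settled in this paper. For the groups of type I we have only an upper bound for the maximum, except for $\SO(n-1)\subset\SO(n)$, which is covered by Theorem~\ref{thm:stiefel}. We have not determined the minimum on $\ttG$ when $\ttG/\ttA$ is Hermitian. On complex Stiefel manifolds, one can also scale the center of $\mathfrak u(p)$ independently, and it would be interesting to know the range for this two-parameter family.

\appendix
\section{A few matrix inequalities}
We prove the inequalities used in Theorem~\ref{thm:stiefel}. The standard facts on singular values hold over $\HH$ through the representation by complex matrices of twice the size. The proof of item 2 over $\CC$ rests on the positivity behind the Werner--Holevo channel \cite{WH}, and \eqref{eq:FvdG} is a form of the Fuchs--van de Graaf inequality \cite{FvdG}.

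\begin{lemma}\label{lem:matrix}
For a quadruple of $\St(\FF)$, put $\xi=1-U/8$ and $\eta=1-N+V/2$.
\begin{enumerate}
\item We have $\xi,\eta\ge0$, $|T|\le2\sqrt{\xi\eta}$ and $N\ge2V-2$.
\item Over $\R$ with $\kappa=1$, and over $\CC$ with $\kappa=2$, we have $S\le\min(W,T)$.
\item If $\|v\|_{op}=1+c$ with $c\ge0$, then $N\ge2c^2$.
\item We have $W-2T\le8/\sqrt3<24/5$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $C=B_1^*B_2$ and $D=\frac12A_1^*A_2=\frac12A_1A_2^*$. Then $P=2\langle D,C\rangle_F$ and $R=-2\langle D^*,C\rangle_F$, so
\begin{equation}\label{eq:WT}
W=4\langle\skw D,\skw C\rangle_F,\qquad T=-4\langle\sym D,\sym C\rangle_F .
\end{equation}

For item 1, let $X_1,X_2$ be orthonormal for $\langle\,,\rangle_F$, and put $G_{ij}=\sym(X_i^*X_j)$. The two matrices $\frac12(G_{11}+G_{22})\pm G_{12}$ are positive semidefinite of trace one, so have Frobenius norm at most one. Hence $\langle G_{11},G_{22}\rangle_F\le\frac14\|G_{11}+G_{22}\|_F^2\le1-\|G_{12}\|_F^2$. Expanding the squares,
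\begin{align*}
\tfrac12\|X_1X_2^*-X_2X_1^*\|_F^2-\tfrac14\|X_1^*X_2-X_2^*X_1\|_F^2&=\langle G_{11},G_{22}\rangle_F-\|G_{12}\|_F^2\\
&\le1-2\|G_{12}\|_F^2 .
\end{align*}
The choices $X_i=A_i/\sqrt2$, $B_i$ and $B_i^*$ give $\xi\ge2\|\sym D\|_F^2$, $\eta\ge2\|\sym C\|_F^2$ and $V-N/2\le1$. Now use \eqref{eq:WT}.

For item 2, it suffices to show $|P|\le\sqrt{\delta_1\delta_2}$, since then $S\le R-|P|$. Let $r^i_k$ and $s^i_l$ be the rows of $A_i$ and $B_i$. Over $\CC$, the families $(r^1_k\wedge s^2_l)_{k,l}$ and $(r^2_k\wedge s^1_l)_{k,l}$ have squared norms $\delta_1$ and $\delta_2$. Their Hermitian product is
\[
\Tr(A_1A_2^*)\Tr(B_2B_1^*)-\Tr(A_1B_1^*B_2A_2^*).
\]
The number $\Tr(A_1A_2^*)$ is real, hence zero, so the real part of the product is $-P$. Over $\R$, regard $A_1,A_2$ as orthonormal bivectors. The families of trivectors $(A_1\wedge s^2_l)_l$ and $(A_2\wedge s^1_l)_l$ have squared norms $\delta_1,\delta_2$ and inner product $-P$, because
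\[
\langle A\wedge s,A'\wedge s'\rangle=\langle A,A'\rangle\langle s,s'\rangle-\langle s'A,sA'\rangle .
\]
In both cases the Cauchy--Schwarz inequality applies.

For item 3, multiply $B_1,B_2$ on the right by a unitary matrix so that $v$ is diagonal with $|v_{11}|=1+c$. This does not change $w$. Let $q_i$ be the first column of $B_i$ and $h=q_1^*q_2$. Then $1+c=2|\operatorname{Im}h|\le\|q_1\|_F^2+\|q_2\|_F^2$. The contribution of the first columns to $w$ satisfies
\[
\|q_2q_1^*-q_1q_2^*\|_F^2=2\|q_1\|_F^2\|q_2\|_F^2-2\re(h^2)\ge4|\operatorname{Im}h|^2=(1+c)^2 .
\]
The contribution of the other columns has norm at most $2-\|q_1\|_F^2-\|q_2\|_F^2\le1-c$. So $\|w\|_F\ge2c$, and $N=\frac12\|w\|_F^2\ge2c^2$.

For item 4, put $X_\pm=\frac12(A_1\pm A_2)$, of unit Frobenius norm, and $\phi=\|X_+^*X_-\|_*$. As $\skw D=-\skw(X_+^*X_-)$, we have $\|\skw D\|_*\le\phi$. Choose a unitary $O$ such that $X'=X_-O$ has $\langle X_+,X'\rangle_F=\phi$. Then
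\[
2\sym D=X_+X_+^*-X'X'^*=\sym\big((X_++X')(X_+-X')^*\big)
\]
has nuclear norm at most $2\sqrt{1-\phi^2}$. Thus
\begin{equation}\label{eq:FvdG}
\|\skw D\|_*^2+\|\sym D\|_*^2\le1 .
\end{equation}
By \eqref{eq:WT}, $W-2T$ is linear in $C$, and $\|C\|_*\le1$. So it suffices to bound this linear form at $C=ab^*$ for unit vectors $a,b$. After a unitary change of basis, $a$ and $b$ are complex, with $b^*a=r+\bi c$. The nonzero eigenvalues of $\sym C$ are among $\frac12(r\pm\sqrt{1-c^2})$, and those of $-\bi\skw C$ are among $\frac12(c\pm\sqrt{1-r^2})$. Hence $\|\sym C-\frac r2I\|_{op}\le\frac12\sqrt{1-c^2}$ and $\|\skw C\|_{op}\le\frac12(1+|c|)$. Since $\sym D$ has trace zero, the linear form is at most
\[
2(1+|c|)\|\skw D\|_*+4\sqrt{1-c^2}\,\|\sym D\|_*\le2\sqrt{5+2|c|-3c^2}\le\frac8{\sqrt3}.\qedhere
\]
\end{proof}

\end{document}
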